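# A Short Convergence Proof for Reverse Value Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zang, Irani and Isbell showed that Reverse Value Iteration (RVI) converges to the optimal value function. Their argument uses an auxiliary algorithm, four lemmas and the convergence theorem for asynchronous value iteration. We replace all of these with one estimate, obtained by looking at the most recent backup of a state. The proof uses only the Bellman equation and the queueing rule. The same estimate gives a convergence rate and covers positive precision thresholds. An example shows that the error bound is tight up to a constant on a family of MDPs, and that the horizon bound originally stated for RVI needs an additional term.

## 1. INTRODUCTION

Value iteration solves a Markov decision process (MDP) by repeatedly backing up every state. Many of these backups accomplish nothing. Reverse Value Iteration, due to Zang, Irani and Isbell [8], tries to avoid them. It starts next to the terminal states and schedules a state only when one of its successors has changed by more than a precision $\varepsilon$.

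The main theorem of [8] is that RVI converges to the optimal value function $V^*$ (Theorem 2 there), and that its values are correct if it halts (Theorem 1 there). The difficulty is that a state may be left out of any number of rounds, so the usual contraction argument for a full sweep does not apply directly.

Our proof examines the last time a state was backed up. If that was in the current round, the usual argument applies. If it was earlier, the successors of the state have barely moved since, because otherwise it would have been queued again. Either way, its value was computed from nearly current information, and its error contracts.

Section 2 reviews earlier arguments, and Sections 3 and 4 fix the model and the algorithm. Section 5.1 contains the whole convergence proof, and Section 5.2 reads off the rate. Section 6 examines the limits of the result.

## 2. RELATED WORK

Earlier convergence arguments for selective backups come from asynchronous dynamic programming and from the theory of worklist algorithms.

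Asynchronous value iteration converges if every state is backed up infinitely often [2]. RVI need not meet this condition. The proof in [8] therefore compares RVI with a second algorithm, argues that incorrectly valued states are revisited, and then appeals to the asynchronous theorem. We use none of these steps. We do borrow the classical idea of contracting the maximum error once per round, familiar from Gauss–Seidel value iteration [7].

The closest general argument we know is Apt's analysis of chaotic iteration with a queue [1, Theorems 7, 11 and 15]. It rests on the invariant that an update absent from the queue would change nothing. A run is padded with such updates until it is fair, and a fixed point theorem for monotone maps is then applied. That analysis starts with every update queued, has no threshold and gives no rate. The last step of our lemma is a quantitative form of the same invariant. Applying it directly to the error removes the need for padding, monotonicity and a separate convergence theorem.

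Several related algorithms have also been studied. Zhang and Zhang's parsimonious value iteration [9] skips states whose values are not expected to change much. Li and Littman [5] prove convergence, without a rate, for prioritized sweeping [6]. Dai and Hansen [3] order backups backward from the goal without a priority queue, and Grześ and Hoey [4] establish the initialization that this method needs to converge.

## 3. PROBLEM STATEMENT AND NOTATION

An MDP has finite state and action sets $S$ and $A$, transition probabilities $P^a_{ss'}$, rewards $R^a_{ss'}$ and a discount $0\le\gamma<1$. If $P^a_{sc}>0$ for some $a$, then $c$ is a *child* of $s$ and $s$ is a *parent* of $c$. A *path* moves from parents to children.

A *backup* of $s$ replaces $V(s)$ by

$$(BV)(s)=\max_{a\in A}\sum_{c}P^a_{sc}\left[R^a_{sc}+\gamma V(c)\right].$$

The optimal value function satisfies the Bellman equation $BV^*=V^*$ [7]. Taking averages and maxima cannot enlarge the greatest difference between two lists of numbers, so any two tables $U$ and $W$ satisfy

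$$|(BU)(s)-(BW)(s)|\le\gamma\max_{c\text{ child of }s}|U(c)-W(c)|. \tag{1}$$

The *error* of $s$ is $|V(s)-V^*(s)|$, and $\|\cdot\|$ is the maximum norm.

Let $H_1$ be the set of states initially queued. It contains all parents of terminal states, and equals $S$ if there are no terminal states. We assume:

* **(A1)** A terminal state has only self-transitions, with reward zero.
* **(A2)** All other rewards lie in $[R_{\min},R_{\max}]$, where $R_{\min}>0$.
* **(A3)** Every non-terminal state has a path to $H_1$.

The first two assumptions are those of [8], and they give $0\le V^*\le R_{\max}/(1-\gamma)$. The third follows from the remaining assumption of [8], under which an optimal path reaches either a terminal state, necessarily through a parent of it, or a cycle placed in the initial queue.

Let $D$ be the largest distance, in transitions, from a non-terminal state to $H_1$. Thus $D<|S|$, and $D=0$ if $H_1=S$.

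## 4. REVERSE VALUE ITERATION (RVI)

The following is Algorithm 1 of [8], with the queue entries grouped by horizon and the first horizon always numbered 1.

> **Algorithm 1: RVI with precision $\varepsilon\ge0$.**
>
> Set $V=0$. For $k=1,2,\dots$, stopping when $H_k$ is empty:
>
> 1. Back up each state of $H_k$ once, in place.
> 2. Let $H_{k+1}$ consist of the parents of those states whose value changed by more than $\varepsilon$ in step 1.

We call round $k$ *horizon $k$*. The first-in first-out queue of [8] selects an order within each horizon, but our results hold for every order.

Let $V_k$ be the table at the end of horizon $k$, with $V_0=0$, and put

$$E_k=\|V_k-V^*\|.$$

If RVI halts, we regard all later horizons as empty, so that $V_k$ is defined for every $k$.

## 5. CONVERGENCE PROPERTIES OF RVI

The convergence proofs in [8] treat every nonzero change as propagated, which is the case $\varepsilon=0$. Part (a) of Theorem 1 below is therefore their Theorems 1 and 2. For a fixed $\varepsilon>0$ the output need not be exact (Section 6), and part (b) gives the guarantee for that case.

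### 5.1 Convergence Guarantee

**LEMMA 1.** *Let $0\le\varepsilon<R_{\min}$. No backup increases $\|V-V^*\|$, and*

$$E_{k+1}\le\gamma\,(E_k+k\varepsilon)\qquad\text{for all }k\ge D. \tag{2}$$

PROOF. By (1) with $W=V^*$, the error of a state just after its backup is at most $\gamma$ times the largest error of its children just before. This proves the first claim. Terminal states always have error zero, so fix a non-terminal state $s$ and $k\ge D$.

Values are never negative. Hence the first backup of any non-terminal state raises its value from $0$ to at least $R_{\min}>\varepsilon$, and queues its parents. Following a shortest path from $s$ to $H_1$ backward, we see that $s$ is backed up by horizon $D+1\le k+1$.

Consider the last backup of $s$ in horizons $1,\dots,k+1$, and say it occurs in horizon $j$. It writes the value $V_{k+1}(s)$. So it suffices to show that each child had error at most $E_k+k\varepsilon$ just before this backup.

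If $j=k+1$, this follows from the first claim. If $j\le k$, then $s$ belongs to none of $H_{j+1},\dots,H_{k+1}$. Each child $c$ therefore moved by at most $\varepsilon$ in each of the horizons $j,\dots,k$. The value of $c$ read by the backup was thus within $k\varepsilon$ of $V_k(c)$, which is within $E_k$ of $V^*(c)$. □

**THEOREM 1.** *RVI converges to $V^*$, in the following sense.*

*(a) If $\varepsilon=0$, the table tends to $V^*$, and it equals $V^*$ if RVI halts.*

*(b) If $0<\varepsilon<R_{\min}$, RVI halts. Its output tends to $V^*$ as $\varepsilon\to0$.*

PROOF. (a) By Lemma 1, $E_{k+1}\le\gamma E_k$ for $k\ge D$, so $E_k\to0$. The maximum error does not increase within a horizon either. If RVI halts, $V_k$ is eventually constant and so equals $V^*$.

(b) Iterating (2), and using $E_D\le E_0\le R_{\max}/(1-\gamma)$, gives

$$E_k\le\gamma^{k-D}E_D+k\varepsilon(\gamma+\gamma^2+\cdots)\le\frac{\gamma^{k-D}R_{\max}+k\varepsilon}{1-\gamma}\qquad(k\ge D). \tag{3}$$

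Since the maximum error never increases, any output obeys this bound for every $k\ge D$. Letting $\varepsilon\to0$ and then $k\to\infty$ proves the limit.

Suppose that RVI does not halt. Let $U_t$ be the table after $t$ backups, and put $w=\limsup_{t,u\to\infty}\|U_t-U_u\|$, which is finite by Lemma 1. An entry backed up finitely often is eventually constant. Every other entry of $U_t$ was computed from a table whose index tends to infinity with $t$. So (1) gives $w\le\gamma w$, and $w=0$. Only finitely many backups can then change a value by more than $\varepsilon$, so some $H_k$ is empty, a contradiction. □

### 5.2 Convergence Speed

No further argument is needed for a rate.

**THEOREM 2.** *If $\varepsilon=0$, then for every $m\ge0$,*

$$E_{D+m}\le\frac{\gamma^mR_{\max}}{1-\gamma}.$$

*If $0<\varepsilon<R_{\min}$, let $L$ be the least nonnegative integer with $\gamma^LR_{\max}\le\varepsilon$. Then from the end of horizon $D+L$ onward, and in particular for the output,*

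$$\|V-V^*\|\le\frac{(D+L+1)\,\varepsilon}{1-\gamma}. \tag{4}$$

PROOF. The derivation of (3) is also valid for $\varepsilon=0$. Take $k=D+m$ and $k=D+L$ respectively. □

For $\gamma>0$ we have $L=\lceil\log_\gamma(\varepsilon/R_{\max})\rceil$. The first bound is the standard guarantee for $m$ sweeps of value iteration, delayed by the $D$ horizons that RVI may need to reach every state.

## 6. ANALYSIS

Nothing in this section is needed for the proofs above.

**The dependence on $D$ is necessary.** Theorem 3 of [8] asserts convergence within $\log_\gamma(\varepsilon/R_{\max})+1$ horizons, with no term for $D$. The following example satisfies all the assumptions of [8] and shows that this bound cannot hold in general.

Take $n\ge12$, $\gamma=1/2$ and $\varepsilon=2/n$. There is one action, and every transition from a non-terminal state has reward 1. The states are:

* a chain $x_n\to x_{n-1}\to\dots\to x_0$, with $x_0$ terminal;
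* a state $c$ that moves to each of $x_1,\dots,x_n$ with probability $1/n$;
* a state $p$ that moves to $c$.

Here $H_1=\{x_0,x_1\}$ and $D=n-1$. For $i\ge1$, the state $x_i$ is backed up only in horizon $i$, where it receives its optimal value, which lies in $[1,2)$. Thus $x_n$ has error at least 1 until horizon $n$, whereas the asserted bound is $\log_2n$ horizons.

The same example shows how small changes accumulate. The state $c$ is backed up in horizons $2,\dots,n+1$. Between two consecutive backups of $c$, at most two chain states change, each by less than 2. So every change of $c$ after its first is less than $\frac12\cdot\frac4n=\varepsilon$, and $p$ is backed up only in horizon 3. At that time at most three chain states have nonzero values, so

$$V(c)\le1+\frac3n\le\frac54,\qquad\text{while}\qquad V^*(c)\ge\frac32.$$

The final error of $p$ is therefore at least $1/8$, however large $n$ is. In particular, RVI need not be exact when $\varepsilon>0$. The right side of (4) is at most 8 here, so (4) is tight up to a constant on this family.

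**The role of positive rewards.** We used the condition $\varepsilon<R_{\min}$ only to give every state a first backup. It cannot simply be dropped. On a chain $s_2\to s_1\to s_0$ with $s_0$ terminal and last reward at most $\varepsilon$, RVI never backs up $s_2$, however large its reward. If $H_1=S$, first backups are automatic. The results then hold for rewards of either sign and without the upper restriction on $\varepsilon$, with $R_{\max}$ bounding the absolute rewards.

**The two optional shortcuts.** Two optimizations are described informally in [8] and left out of its Algorithm 1. The proof accommodates both.

The first ignores non-terminal children whose value is still zero and renormalizes the remaining probabilities. A backup of a non-terminal state still writes a value in $[R_{\min},R_{\max}/(1-\gamma)]$. Hence all such states have positive values by the end of horizon $D+1$, the shortcut is inactive afterward, and $E_{D+1}\le R_{\max}/(1-\gamma)$. For $k\ge D+1$, the last backup considered in Lemma 1 ignored no child. Indeed, an ignored child would have made its first change, which exceeds $\varepsilon$, in one of the horizons $j,\dots,k$. Both theorems therefore hold with $D+1$ in place of $D$.

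The second assigns $r/(1-\gamma)$ directly to a state with a self-loop of reward $r$. This is sound exactly when that number is the state's optimal value. In that case the entry is constant and has error zero from its first update onward, and the proofs are unaffected.

## 7. CONCLUSION

The convergence of RVI follows from the recurrence $E_{k+1}\le\gamma(E_k+k\varepsilon)$. It holds because a state stays out of the queue only while the values used in its last backup remain nearly current. This one observation gives convergence, correctness at termination, a geometric rate and an error bound for positive precision, without any appeal to the theory of asynchronous iteration.
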